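# Sharp limits on dropping the Lagrange multipliers in high-index saddle dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-index saddle dynamics (HiSD) has two standard explicit discretizations. Both use Gram–Schmidt orthonormalization, but one retains the Lagrange multiplier terms and the other drops them. For Lipschitz Hessians they are known to agree up to $Q\tau$, where $\tau$ is the step size. We determine how far this agreement extends, for every index $k$ with $1\le k<d$ in dimension $d$. For bounded Hessians with a concave modulus of continuity $\omega$, we give upper and lower bounds of the same form for the worst-case distance between the schemes on a fixed, sufficiently long time interval. This distance tends to zero if and only if $\int_0^1(r\omega(r))^{-1/2}dr=\infty$, and it is $O(\tau)$ if and only if $\omega(r)=O(r)$. When the integral converges, we construct an energy and initial data for which the schemes converge to different nondegenerate saddle points for all small $\tau$. For Hessians with a large Lipschitz constant $M$, the same can happen for all small $\tau\ge e^{-c\sqrt M}$, and any algorithm needs $e^{c\sqrt M}$ evaluations in the worst case to identify the limit of HiSD. Finally, we show that under the usual Lipschitz assumption $Q$ can grow doubly exponentially with the final time, and we find the optimal exponent.

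## 1. Introduction

Saddle points of an energy $E:\mathbb R^d\to\mathbb R$ organize its solution landscape. High-index saddle dynamics (HiSD) [15], which extends the gentlest ascent dynamics [2], searches for a saddle point of Morse index $k$. It evolves a position $x$ and an orthonormal frame $V=[v_1,\dots,v_k]$ by

$$
\frac{dx}{dt}=\beta(I-2VV^\top)F(x),\qquad \frac{dV}{dt}=\gamma\big(J(x)V-VU\big). \tag{1.1}
$$

Here $F=-\nabla E$, $J=-\nabla^2E$ and $\beta,\gamma>0$. The matrix $U$ of Lagrange multipliers is upper triangular, with $U_{ii}=v_i^\top Jv_i$ and $U_{ji}=2v_j^\top Jv_i$ for $j<i$.

### 1.1. Motivation

Let $\operatorname{GS}$ denote Gram–Schmidt orthonormalization and let $t_n=n\tau$. The two usual explicit schemes are the cases $\mu=1$ and $\mu=0$ of

$$
\begin{cases}
x_{n+1}=x_n+\tau\beta(I-2V_nV_n^\top)F(x_n),\\
V_{n+1}=\operatorname{GS}\big(V_n+\tau\gamma(J(x_n)V_n-\mu V_nU_n)\big).
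\end{cases} \tag{1.2}
$$

The scheme $\mu=1$ comes from [15]. The cheaper multiplier-free scheme $\mu=0$ comes from [14] and is used, for instance, in the package [7]. We write $(x_n^\mu,V_n^\mu)$ when they must be distinguished. Both have been analyzed under the following hypothesis.

**Assumption A.** For some $L>0$ and all $x,x'\in\mathbb R^d$,

$$
\|J(x)-J(x')\|+\|F(x)-F(x')\|\le L\|x-x'\|,\qquad \|F(x)\|\le L(1+\|x\|).
$$

Zhang, Zhang and Zheng proved first-order convergence for $\mu=1$ in [16]. In [17] they showed that Gram–Schmidt restores the dropped multipliers up to $O(\tau^2)$ per step. They deduced first-order convergence for $\mu=0$, and hence

$$
\|x_n^0-x_n^1\|\le Q\tau,\qquad t_n\le T. \tag{1.3}
$$

This estimate is the reason for regarding the schemes as interchangeable and for expecting them to reach the same saddle point.

Related error estimates cover semi-implicit schemes [8] and elliptic problems [18]. Convergence near a saddle point is studied in [9, 12], again for Lipschitz Hessians. Levitt and Ortner [6] give examples in which the continuous search itself fails to converge. These works do not determine how much regularity the agreement of the two schemes requires, or how large $Q$ in (1.3) can be. We know of no earlier lower bounds on either question. For the gradient flow the answers are simple: a bounded Hessian suffices for first-order accuracy of Euler's method, with a constant that is singly exponential in $T$. Both statements turn out to be false for HiSD.

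### 1.2. Contribution

Let $1\le k<d$. We consider problems with $\|J\|\le1$ and $\|F(x_0)\|\le1$ whose Hessian has a concave modulus of continuity $\omega$, normalized as in Section 2. Define $\Phi_t(r)$ by

$$
\int_r^{\Phi_t(r)}\frac{d\rho}{\sigma(\rho)}=t,\qquad \sigma(\rho):=\sqrt{\rho\,\omega(\rho)}. \tag{1.4}
$$

**(i)** On a fixed, sufficiently long time interval, the worst-case distance between the schemes lies between $c\Phi_c(\tau)$ and $Q\Phi_Q(\tau)$ for small $\tau$, with $c,Q$ independent of $\omega$. So does the worst-case error of each scheme (Theorems 2.3 and 4.1). Thus the schemes agree in the limit on the whole class exactly when

$$
\int_0^1\frac{dr}{\sqrt{r\,\omega(r)}}=\infty, \tag{1.5}
$$

and the rate (1.3) holds on the whole class exactly when $\omega(r)=O(r)$.

**(ii)** If (1.5) fails, as it does for every Hölder exponent below one, there is a problem on which the schemes converge to different nondegenerate index-$k$ saddle points for every small $\tau$. If the Hessian is $M$-Lipschitz with $M$ large, this can happen for every small $\tau\ge e^{-c\sqrt M}$ (Theorem 4.3). No algorithm based on evaluations of $E,F,J$ can identify the limit of HiSD on this class with fewer than $e^{c\sqrt M}$ evaluations (Theorem 4.4).

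**(iii)** Under Assumption A, the constant in (1.3) is at most $\exp(Qe^{\beta LT/2})$. The number $\beta L/2$ cannot be decreased, even for smooth energies (Theorem 5.1).

Condition (1.5) is the second-order Osgood condition. It is known from the uniqueness theory of Vlasov–Poisson characteristics [1, 4, 5, 10], and our upper bound adapts that idea to (1.2). The main new ingredient is a smooth planar energy on which the leading errors of the two schemes can be computed in closed form and have opposite signs (Lemma 3.1). The lower bounds are worst-case statements with specially chosen initial data.

## 2. Error estimates for a general modulus

We fix $\beta,\gamma>0$ and $1\le k<d$. The case $k=d$ is excluded because the position then does not depend on $V$. Norms are Euclidean or spectral. The letters $Q$ and $c$ denote large and small positive constants that may change from line to line. Unless stated otherwise, these constants and the threshold in "$\tau$ small enough" depend only on $d,k,\beta,\gamma$.

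A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$.

**Assumption B($\omega$).** The energy is $C^2$, $V_0$ is orthonormal, $\|F(x_0)\|\le1$, and for all $x,x'$,

$$
\|J(x)\|\le1,\qquad \|J(x)-J(x')\|\le\omega(\|x-x'\|).
$$

The Lipschitz case is $\omega_M(r):=\min\{Mr,1\}$ with $M\ge1$. For $x_0=0$ it implies Assumption A with $L=M+1$. For a general modulus, Peano's theorem and the linear growth of $F$ give global solutions of (1.1) with $V$ orthonormal. We do not assume that they are unique.

The map $\Phi_t$ is the flow of $r'=\sigma(r)$, and it is increasing in $t$ and $r$. For $t>0$, condition (1.5) is equivalent to $\Phi_t(0+)=0$.

**Lemma 2.1.** *For $\lambda\ge1$ and $r,t>0$,*

$$
\min\{r,1\}\le\omega(r),\quad \omega(\lambda r)\le\lambda\omega(r),\quad \Phi_t(\lambda r)\le\lambda\Phi_t(r),\quad \Phi_t(r)\ge\tfrac14t^2\omega(r).
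$$

*If $\omega=\omega_M$, then $\Phi_t(r)\le re^{t\sqrt M}$, with equality when $\Phi_t(r)\le 1/M$, and*

$$
\Phi_t(r)\ge t^2/16\qquad\text{for } r\ge e^{-t\sqrt M/2}. \tag{2.1}
$$

*Proof.* The first two inequalities follow from concavity. The second gives $\sigma(\lambda\rho)\le\lambda\sigma(\rho)$, so $\int_{\lambda r}^{\lambda\Phi_t(r)}d\rho/\sigma(\rho)\ge t$. This proves the third. The fourth follows from

$$
\frac{d}{dt}\sqrt{\Phi_t(r)}=\tfrac12\sqrt{\omega(\Phi_t(r))}\ge\tfrac12\sqrt{\omega(r)}.
$$

For $\omega_M$ we have $\sigma(\rho)\le\sqrt M\rho$, with equality for $\rho\le1/M$. In particular, $r\ge e^{-t\sqrt M/2}$ forces $\Phi_{t/2}(r)\ge1/M$. The fourth inequality, applied for the remaining time $t/2$, gives (2.1). ∎

The next lemma is the recovery theorem of [17, Section 2]. An expansion of this kind also appears in the work of Oja and Karhunen [11]. We include a proof to show that it needs no continuity of $J$.

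**Lemma 2.2.** *Let $V$ be orthonormal and let $J$ be symmetric with $\|J\|\le1$. For $\mu\in\{0,1\}$ and $\tau$ small enough,*

$$
\big\|\operatorname{GS}\big(V+\tau\gamma(JV-\mu VU)\big)-V-\tau\gamma(JV-VU)\big\|\le Q\tau^2.
$$

*Proof.* The map $\operatorname{GS}$ is smooth near the compact Stiefel manifold and fixes it pointwise. Since $U+U^\top=2V^\top JV$, the matrix $JV-VU$ is tangent to this manifold, so $D\operatorname{GS}(V)$ fixes it. Since $U$ is upper triangular, $\operatorname{GS}(V(I+tU))=V$ for small $t$, so $D\operatorname{GS}(V)$ annihilates $VU$. Taylor's formula completes the proof. ∎

**Theorem 2.3.** *Let Assumption B($\omega$) hold and let $(x(t),V(t))$ be any solution of (1.1) starting from $(x_0,V_0)$. For $\mu\in\{0,1\}$ and $\tau$ small enough,*

$$
\|x_n^\mu-x(t_n)\|+\|V_n^\mu-V(t_n)\|\le Q\,\Phi_Q(\tau),\qquad t_n\le T.
$$

*Here $Q$ depends on $T$ but not on $\omega$. In particular, under (1.5) the solution is unique and both schemes converge to it.*

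*Proof.* Denote the two errors by $e_n^x$ and $e_n^V$. Since $I-2VV^\top$ is orthogonal, $\|F(x(t))\|\le e^{\beta t}$. Put $f_n=e^{\beta t_n}$. During one step, $x(t)$ changes by at most $Q\tau f_n$ and $V(t)$ by at most $Q\tau$. We subtract the integral form of (1.1) from (1.2) and use Lemmas 2.1 and 2.2 to get

$$
\begin{aligned}
e^x_{n+1}&\le e^x_n+Q\tau\big(e^x_n+f_ne^V_n+\tau f_n\big),\\
e^V_{n+1}&\le e^V_n+Q\tau\big(e^V_n+\omega(e^x_n)+\omega(\tau f_n)\big),
\end{aligned} \tag{2.2}
$$

with $Q$ independent of $T$. The discrete Gronwall inequality gives $\Lambda=\Lambda(T)\ge1$ such that, for $t_n\le T$,

$$
e^x_n\le\Lambda\tau+\Lambda\tau\sum_{j<n}e^V_j,\qquad e^V_n\le\Lambda\tau\sum_{j<n}\omega\big(\max\{e^x_j,\tau\}\big).
$$

Let $r''=\Lambda^2\omega(r)$ with $r(0)=\Lambda\tau$ and $r'(0)=0$. Both $r$ and $r'$ are nondecreasing. Comparing sums with integrals, we obtain by induction

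$$
e^x_n\le r(t_n),\qquad \Lambda e^V_n\le r'(t_n).
$$

Moreover, $(r')^2=2\Lambda^2\int_{\Lambda\tau}^r\omega\le4\Lambda^2\sigma(r)^2$. Lemma 2.1 therefore yields

$$
e^x_n\le r(T)\le\Lambda\Phi_{2\Lambda T}(\tau),\qquad e^V_n\le\Lambda T\omega(r(T))\le\Lambda^2T\,\Phi_{2\Lambda T+2}(\tau).\qquad∎
$$

## 3. Separation of the two schemes

Our examples are perturbations of a linear energy in the plane. The orbit crosses three regions in turn. The first separates the schemes by order $\tau$, the second amplifies the separation, and the third contains the saddle points.

### 3.1. Planar formulation

Let $d=2$, $k=1$ and $x=(s,y)$. Write $v=(\cos\vartheta,\sin\vartheta)$ and $v^\perp=(-\sin\vartheta,\cos\vartheta)$, where $\vartheta=\pi/4+\theta/2$. Define

$$
\begin{aligned}
u&=\beta(E_y\cos\theta-E_s\sin\theta), & q&=(E_{ss}-E_{yy})\cos\theta+2E_{sy}\sin\theta,\\
w&=\beta(E_s\cos\theta+E_y\sin\theta), & p&=\tfrac12\big(E_{ss}+E_{yy}+\partial_\theta q\big).
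\end{aligned} \tag{3.1}
$$

The double-angle formulas give $\beta(I-2vv^\top)F=(u,w)$ and $Jv=-pv+\frac q2v^\perp$. Hence HiSD becomes $(s,y,\theta)'=(u,w,\gamma q)$, and (1.2) becomes

$$
s_{n+1}=s_n+\tau u,\qquad y_{n+1}=y_n+\tau w,\qquad
\theta_{n+1}=\theta_n+2\arctan\frac{\tau\gamma q/2}{1-(1-\mu)\tau\gamma p}. \tag{3.2}
$$

The right-hand sides are evaluated at $(s_n,y_n,\theta_n)$, and we assume $\tau\gamma\|J\|<1$. Where $E=y+\text{const}$, all orbits move on straight lines with velocity $\beta(\cos\theta,\sin\theta)$.

We use three transformations, each of which follows by substitution in (1.1) and (1.2).

- *Multiplication.* The scheme for $\lambda E$ with step $\tau$ is the scheme for $E$ with step $\lambda\tau$.
- *Dilation.* The scheme for $\rho E(x/\rho)$ with step $\tau$ is the image, under $x\mapsto\rho x$, of the scheme for $E$ with step $\tau/\rho$.
- *Lifting.* Add $-\frac12\|z\|^2+\frac12\|z'\|^2$ to $E(s,y)$, where $z\in\mathbb R^{k-1}$ and $z'\in\mathbb R^{d-k-1}$. Start at $z=z'=0$, with $v_1$ in the $(s,y)$-plane and $v_2,\dots,v_k$ along the $z$-axes. The added variables stay constant and $(s,y,v_1)$ follows the planar dynamics. Nondegenerate index-1 saddle points become nondegenerate index-$k$ saddle points.

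Call a planar energy *admissible with constant $\Lambda\ge1$* if $\|F(0)\|=1$, $\|J\|\le\Lambda$ and $J$ has modulus of continuity $\Lambda\omega$. After lifting and dividing by $\Lambda$, it satisfies Assumption B($\omega$) with $x_0=0$. Since $\Phi_t(\tau/\Lambda)\ge\Phi_t(\tau)/\Lambda$, it suffices in Section 4 to construct admissible planar energies and keep track of $\Lambda$. By Lemma 2.1, a bounded Lipschitz Hessian has modulus $\Lambda\omega$ for every $\omega$, with $\Lambda$ independent of $\omega$.

We fix a smooth cutoff $\zeta$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. We also fix a nonzero $\psi\in C_c^\infty((0,1))$ with $0\le\psi\le1$, and we set $\varsigma_0=-1$ and $\varsigma_1=1$.

### 3.2. Leading errors of opposite signs

**Lemma 3.1.** *There are constants $a\ge3$, $K\ge2a$ and a smooth function $P(s,y)$ with the following properties. Every derivative of $P$ of positive order is bounded and vanishes outside $0<s<1$. For $E=y+P$ and the initial state $(s,y,\theta)=(0,0,0)$, the solution of HiSD is $(\beta t,0,\psi(\beta t))$. For $\tau$ small enough, $m=\lfloor a/(\beta\tau)\rfloor$ and $\mu\in\{0,1\}$,*

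$$
|s^\mu_m-a|\le Q\tau,\qquad \tau\le\varsigma_\mu y^\mu_m\le K\varsigma_\mu\theta^\mu_m\le Q\tau. \tag{3.3}
$$

*Proof.* **Step 1: The energy and the exact solution.** Put $\kappa=\beta/\gamma$ and $\nu=1+2/\kappa$. Define the following functions of $s$, both supported in $(0,1)$:

$$
b=-\frac{\psi'(1+\kappa+\sin^2\psi)}{\cos\psi},\qquad
\tilde b=(\cos\psi)''+2b'\tan\psi-\kappa\psi'\big(b+\psi'\sin\psi\tan\psi\big).
$$

Set

$$
P(s,y)=-\int_0^s\sin\psi(\xi)\,d\xi+\zeta(y)\Big((\cos\psi-1)y+\frac b2y^2+\frac{\tilde b}6y^3\Big).
$$

On the axis $y=0$ we have

$$
E_s=-\sin\psi,\quad E_y=\cos\psi,\quad E_{ss}=-\psi'\cos\psi,\quad E_{sy}=-\psi'\sin\psi,\quad E_{yy}=b,
$$

and therefore

$$
E_{ss}-E_{yy}=\frac{\psi'(\kappa+2\sin^2\psi)}{\cos\psi},\qquad E_{ss}+E_{yy}=-\frac{(\kappa+2)\psi'}{\cos\psi}.
$$

Since $\gamma(\kappa+2)=\beta\nu$, formula (3.1) gives, at $y=0$ and $\theta=\psi(s)$,

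$$
\begin{gathered}
u=\beta,\qquad w=\partial_\theta u=0,\qquad \gamma q=\beta\psi',\\
\gamma\,\partial_\theta q=-\beta\nu\psi'\tan\psi,\qquad \gamma p=-\frac{\beta\nu\psi'(1+\sin\psi)}{2\cos\psi}.
\end{gathered} \tag{3.4}
$$

Thus $(\beta t,0,\psi(\beta t))$ solves HiSD.

**Step 2: The leading angular error.** Let $Z(s,y,\eta)$ be the value of $\gamma q-\psi'(s)u$ at $\theta=\psi(s)+\eta$. At $y=\eta=0$, (3.4) gives $Z=0$ and $Z_\eta=-\beta\nu\psi'\tan\psi$. At the same points, the choice of $\tilde b$ gives

$$
Z_y=\gamma\big[((\cos\psi)''-\tilde b)\cos\psi+2b'\sin\psi\big]-\beta\psi'\big(b\cos\psi+\psi'\sin^2\psi\big)=0.
$$

The last equation of (3.2) expands as

$$
\theta_{n+1}=\theta_n+\tau\gamma q+(1-\mu)\tau^2\gamma^2pq+O(\tau^3).
$$

In particular, (3.2) is Euler's method for a smooth system, up to $O(\tau^2)$ per step. Hence $s_n-\beta t_n$, $y_n$ and $\eta_n:=\theta_n-\psi(s_n)$ are $O(\tau)$ on bounded time intervals. Taylor expansion of $\psi(s_{n+1})$ gives

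$$
\eta_{n+1}=\eta_n+\tau Z(s_n,y_n,\eta_n)+\tau^2\big((1-\mu)\gamma^2pq-\tfrac12\psi''u^2\big)+O(\tau^3).
$$

We insert (3.4) and the derivatives of $Z$. Up to $O(\tau^2)$ per step, $\eta_n/\tau$ then obeys Euler's method with step $\beta\tau$ for the scalar equation

$$
\frac{d\Theta}{ds}=-\nu\psi'\tan\psi\;\Theta-\frac\beta2\Big(\psi''+(1-\mu)\nu(\psi')^2\frac{1+\sin\psi}{\cos\psi}\Big),\qquad\Theta(0)=0.
$$

Consequently $\eta_n=\tau\Theta(\beta t_n)+O(\tau^2)$.

An integrating factor is $(\cos\psi)^{-\nu}$, and integration by parts gives

$$
\int_0^1\frac{\psi''}{\cos^\nu\psi}\,ds=-\nu\int_0^1\frac{(\psi')^2\sin\psi}{\cos^{\nu+1}\psi}\,ds.
$$

Thus for $s\ge1$ the function $\Theta$ equals a constant $\Theta^\mu$, where

$$
\Theta^0=-\frac{\beta\nu}2\int_0^1\frac{(\psi')^2}{\cos^{\nu+1}\psi}\,ds<0,\qquad
\Theta^1=\frac{\beta\nu}2\int_0^1\frac{(\psi')^2\sin\psi}{\cos^{\nu+1}\psi}\,ds>0. \tag{3.5}
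$$

**Step 3: Straight motion.** At $j=\lceil2/(\beta\tau)\rceil$ we have $s_j\ge1$, $|y_j|\le Q_0\tau$ for some constant $Q_0$, and $\theta_j=\tau\Theta^\mu+O(\tau^2)$. For $n\ge j$,

$$
\theta_n=\theta_j,\qquad y_n=y_j+\beta(t_n-t_j)\sin\theta_j.
$$

Choose $a$ so that $(a-3)|\Theta^\mu|\ge2(Q_0+1)$ for both values of $\mu$. Then $\tau\le\varsigma_\mu y_m\le Q\tau$ for small $\tau$, and (3.3) follows on taking $K$ large enough. ∎

### 3.3. Amplification and capture

Let $\chi\in C_c^\infty((a+1,a+4))$ satisfy $0\le\chi\le1$ and $\chi=1$ on $[a+2,a+3]$. Define $\varphi\in C^2(\mathbb R)$ by $\varphi=0$ on $(-\infty,0]$ and $\varphi''=\omega$ on $[0,\infty)$. Put

$$
A^\mu(s,y)=-\varsigma_\mu\,\chi(s)\,\zeta(\varsigma_\mu y)\,\varphi(\varsigma_\mu y).
$$

On $[-1,1]$ the functions $\varphi,\varphi',\varphi''$ are bounded by $1$. Also $\varphi''$ has modulus $\omega$, because $\omega$ is subadditive. Hence the first and second derivatives of $A^\mu$ are bounded by $Q$, and $\nabla^2A^\mu$ has modulus $Q\omega$. These derivatives vanish on the half-plane $\varsigma_\mu y\le0$.

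**Lemma 3.2.** *For each $\delta\in(0,\frac12]$ there are $\varepsilon,c_*,\tau_0\in(0,\frac12]$, independent of $\omega$, with the following property. Apply either scheme with $\tau\le\tau_0$ to $E=y+\varepsilon A^\mu$, and suppose that*

$$
|s_m-a|\le1,\qquad \tau^2\le\varsigma_\mu y_m\le K\varsigma_\mu\theta_m\le\varepsilon.
$$

*Then the first index $n_*>m$ with $s_{n_*}\ge a+4$ satisfies $t_{n_*}-t_m\le11/\beta$ and*

$$
c_*\Phi_{c_*}(|y_m|)\le\varsigma_\mu y_{n_*}\le\delta,\qquad 0<\varsigma_\mu\theta_{n_*}\le\delta.
$$

*Proof.* For small $\tau$, both schemes satisfy

$$
\theta_{n+1}-\theta_n=\lambda_n\tau\gamma q\qquad\text{with }\lambda_n\in[\tfrac12,2].
$$

This is all we use about the last equation of (3.2). Replacing $E(s,y)$ by $-E(s,-y)$ and $(y,\theta)$ by $(-y,-\theta)$ preserves $u$ and reverses the signs of $w$ and $q$. It therefore suffices to treat $E=y+\varepsilon A^1$.

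**Step 1: A priori bounds.** By (3.1), $|q|\le Q\varepsilon$ and $|w|\le\beta|\theta|+Q\varepsilon$. Hence, for $\varepsilon$ small and $0\le t_n-t_m\le11/\beta$,

$$
|\theta_n|+|y_n|\le Q\varepsilon\le\delta,\qquad \tfrac12\beta\tau\le s_{n+1}-s_n\le2\beta\tau.
$$

Since $a+4-s_m\le5$, the bound on $t_{n_*}-t_m$ follows. Moreover, the orbit stays where $\zeta=1$.

**Step 2: An invariant cone.** Let $K'=2K+44$. We claim that $0<y_n\le K'\theta_n$ for $m\le n\le n_*$. This holds at $m$. Suppose that it holds at all indices $j$ with $m\le j\le n$, where $n<n_*$. At these indices,

$$
\begin{aligned}
w&=\beta\big[(1-\varepsilon\chi\varphi')\sin\theta-\varepsilon\chi'\varphi\cos\theta\big],\\
q&=\varepsilon\chi\,\omega(y)\cos\theta-\varepsilon\big(\chi''\varphi\cos\theta+2\chi'\varphi'\sin\theta\big),
\end{aligned}
$$

and both $\varphi(y_j)$ and $\varphi'(y_j)$ lie in $[0,K'\theta_j]$. For $\varepsilon$ small we obtain

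$$
\tfrac12\beta\tau\theta_j\le y_{j+1}-y_j\le2\beta\tau\theta_j \tag{3.6}
$$

and

$$
\theta_{j+1}\ge(1-QK'\varepsilon\tau)\theta_j+\tfrac14\gamma\varepsilon\tau\chi(s_j)\omega(y_j).
$$

Take $\varepsilon$ so small that $11QK'\varepsilon/\beta\le\frac12$. Iterating the last inequality and using Bernoulli's inequality gives

$$
\theta_{n+1}\ge\frac{\theta_j}2+\frac{\gamma\varepsilon\tau}8\sum_{i=j}^n\chi(s_i)\omega(y_i),\qquad m\le j\le n. \tag{3.7}
$$

Consequently,

$$
0<y_{n+1}\le K\theta_m+2\beta\tau\sum_{j=m}^n\theta_j\le(2K+44)\theta_{n+1}.
$$

This proves the claim. Thus (3.6) and (3.7) hold up to $n_*$, and $y_n$ is increasing.

**Step 3: Doubling times.** The value of $\varepsilon$ is now fixed. The indices with $s_n\in[a+2,a+3]$ form a block $n_1\le n\le n_2$, and $t_{n_2}-t_{n_1}\ge1/(3\beta)$ for small $\tau$. For $n_1\le j\le j+l\le n_2$, (3.6) and (3.7) give

$$
y_{j+l}\ge y_j+\frac{\beta\gamma\varepsilon}{32}\,\tau^2\,l(l-1)\,\omega(y_j).
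$$

Suppose that $y_j\ge r\ge\tau^2$. Unless the block ends first, $y_n$ reaches $2r$ within time

$$
\sqrt{\frac{32\,r}{\beta\gamma\varepsilon\,\omega(r)}}+2\tau\le Q_1\sqrt{\frac r{\omega(r)}}\le2Q_1\int_r^{2r}\frac{d\rho}{\sigma(\rho)}.
$$

Here $Q_1=2+\sqrt{32/(\beta\gamma\varepsilon)}$, and we used $\omega\le1$ and $\sigma(2r)\le2\sigma(r)$. Apply this to $r=y_m,2y_m,\dots,2^iy_m$, where $2^iy_m\le y_{n_2}<2^{i+1}y_m$. Adding the times gives

$$
\frac1{3\beta}\le2Q_1\int_{y_m}^{2y_{n_2}}\frac{d\rho}{\sigma(\rho)}.
$$

Since $y_{n_*}\ge y_{n_2}$, the lemma holds with $c_*=\min\{\frac12,(6\beta Q_1)^{-1}\}$. ∎

To create a saddle point, fix a smooth function $g$ with $g=1$ outside $(0,1)$, $g>0$ on $(-\infty,\frac12)$, $g(\frac12)=0$ and $g'(\frac12)=-1$. Put

$$
B(s,y)=(g(s)-1)\,y\,\zeta(y).
$$

This function is supported in $[0,1]\times[-1,1]$.

**Lemma 3.3.** *The energy $E=y+B$ has a nondegenerate index-1 saddle point at $(\frac12,0)$. There is $\delta_0\in(0,\frac12]$ with the following property. Every orbit of HiSD, or of either scheme with $\tau$ small enough, that starts with $|s|,|y|,|\theta|\le\delta_0$ remains in $|s|<1$, and its distance from $(\frac12,0)$ at time $t$ is at most $Qe^{-ct}$.*

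*Proof.* Near the axis $E=g(s)y$, so $(\frac12,0)$ is a critical point with Hessian eigenvalues $\pm1$. In that region,

$$
u=\beta(g\cos\theta-g'y\sin\theta),\quad w=\beta(g'y\cos\theta+g\sin\theta),\quad q=g''y\cos\theta+2g'\sin\theta.
$$

The solution starting at $(0,0,0)$ has $y=\theta=0$ and $s'=\beta g(s)$, so it tends to $(\frac12,0,0)$. The Jacobian of $(u,w,\gamma q)$ at this equilibrium is triangular with diagonal $(-\beta,-\beta,-2\gamma)$.

Both maps (3.2) fix the equilibrium, and near it they differ from the Euler map by $O(\tau^2)$ in $C^1$. Take the norm given by a quadratic Lyapunov function of the Jacobian. On a small ball independent of $\tau$, both maps contract by a factor $1-c\tau$, and the flow contracts exponentially. The above solution enters the interior of this ball in finite time. By continuous dependence and convergence on finite time intervals, so do all the stated orbits when $\delta_0$ and $\tau$ are small, and they stay close to that solution until then. ∎

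## 4. Lower bounds

We now fix $\delta=\delta_0/7$ and take $\varepsilon,c_*$ from Lemma 3.2. All planar problems start from $(s,y,\theta)=(0,0,0)$.

### 4.1. Sharpness of the error estimate

**Theorem 4.1.** *There are $c,T_0,\tau_0>0$, depending only on $\beta$ and $\gamma$, with the following property. For every modulus $\omega$ and each $\mu\in\{0,1\}$, there are a problem satisfying Assumption B($\omega$) and a solution $x(t)$ of HiSD such that, for all $\tau\le\tau_0$,*

$$
\max_{t_n\le T_0}\|x_n^0-x_n^1\|\ge c\,\Phi_c(\tau),\qquad \max_{t_n\le T_0}\|x_n^\mu-x(t_n)\|\ge c\,\Phi_c(\tau).
$$

*Proof.* The energy $E=y+P+\varepsilon A^\mu$ is admissible with a constant independent of $\omega$. The first and second derivatives of $A^\mu$ vanish on the axis, so $(\beta t,0,\psi(\beta t))$ is still a solution.

At the index $m$, both schemes satisfy (3.3). From then on, the scheme $1-\mu$ moves on a straight line in the half-plane $\varsigma_\mu y<0$, where $A^\mu$ vanishes. Lemma 3.2 applies to the scheme $\mu$ and gives

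$$
\varsigma_\mu y^\mu_{n_*}\ge c_*\Phi_{c_*}(\tau),\qquad t_{n_*}\le(a+11)/\beta.
$$

Both inequalities follow after the lifting and normalization of Section 3.1. ∎

For fixed $T\ge T_0$, let $D_\omega(\tau)$ be the supremum of $\max_{t_n\le T}\|x_n^0-x_n^1\|$ over all problems satisfying Assumption B($\omega$). Theorems 2.3 and 4.1 give, for small $\tau$ and with $Q$ depending on $T$,

$$
c\,\Phi_c(\tau)\le D_\omega(\tau)\le Q\,\Phi_Q(\tau). \tag{4.1}
$$

The same bounds hold for the error of either scheme, maximized over problems and solutions.

**Corollary 4.2.** *For $T\ge T_0$, the following statements hold as $\tau\to0$.*

1. *$D_\omega(\tau)\to0$ if and only if (1.5) holds.*
2. *$D_\omega(\tau)=O(\tau)$ if and only if $\omega(r)=O(r)$.*
3. *For $\omega=\omega_M$, eventually $ce^{c\sqrt M}\le D_\omega(\tau)/\tau\le Qe^{Q\sqrt M}$, with $c,Q$ independent of $M$.*
4. *Let $\omega(r)\asymp r\log^\alpha(1/r)$ near $0$. If $0<\alpha<2$, then $\log(D_\omega(\tau)/\tau)\asymp\log^{\alpha/2}(1/\tau)$. If $\alpha=2$, then $D_\omega(\tau)$ lies between two powers of $\tau$ with exponents in $(0,1)$. If $\alpha>2$, then $D_\omega(\tau)$ stays bounded away from zero.*

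*Proof.* Statements 1 and 3 follow from (4.1) and Lemma 2.1, as does sufficiency in statement 2. If the nonincreasing function $\omega(r)/r$ is unbounded, then for every fixed $\lambda>1$,

$$
\int_\tau^{\lambda\tau}\frac{d\rho}{\sigma(\rho)}\le\sqrt{\frac{\lambda\tau}{\omega(\lambda\tau)}}\,\log\lambda\longrightarrow0.
$$

Hence $\Phi_c(\tau)/\tau\to\infty$, which proves necessity.

In statement 4, condition (1.5) holds exactly when $\alpha\le2$. In that case $\xi(t)=\log(1/\Phi_t(\tau))$ satisfies $-\xi'\asymp\xi^{\alpha/2}$ on bounded time intervals for small $\tau$. Integration gives the stated rates. ∎

### 4.2. Convergence to different saddle points

Consider the property that, for two distinct nondegenerate index-$k$ saddle points $x_*^0$ and $x_*^1$,

$$
\|x_n^0-x_*^0\|+\|x_n^1-x_*^1\|\le Qe^{-ct_n}\qquad\text{for all }n\ge0, \tag{4.2}
$$

with $x_*^0,x_*^1,c,Q$ independent of $\tau$.

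**Theorem 4.3.**

**(a)** *There is a problem satisfying Assumption B($\omega$) for which (4.2) holds for all sufficiently small $\tau$ if and only if (1.5) fails. Here the constants and the step size threshold may depend on $\omega$.*

**(b)** *There are $M_0,c,Q,\tau_0>0$ such that, for every $M\ge M_0$, some problem satisfying Assumption B($\omega_M$) has property (4.2) for all $\tau\in[e^{-c\sqrt M},\tau_0]$. The problem can be chosen so that its unique HiSD solution converges to $x_*^1$, or so that it converges to $x_*^0$.*

**Remark.** Lemma 2.2 holds for these examples, so recovering the multipliers at every step does not by itself preserve the target. The uniformity in (4.2) matters. Orbits that start on a basin boundary of a smooth system can also separate, but the time they need diverges as $\tau\to0$. Here they separate in bounded time.

*Proof.* For $\rho\in(0,1]$, put

$$
B_\rho(s,y)=\rho B\Big(\frac{s-a-5}\rho,\frac y\rho\Big)+B(s-a-7,y).
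$$

The energy $y+B_\rho$ has the nondegenerate saddle points $z_1=(a+5+\frac\rho2,0)$ and $z_2=(a+\frac{15}2,0)$. Consider an orbit when it first reaches $s\ge a+4$. Lemma 3.3 has two consequences.

- **(C1)** If $|y|+|\theta|\le Q\tau$ and $\tau/\rho$ is small enough, the orbit converges exponentially to $z_1$. This follows by dilation, starting from the last iterate with $s\le a+5$.
- **(C2)** If $\rho\le|y|\le\delta$, $|\theta|\le\delta$ and $y\theta\ge0$, the orbit converges exponentially to $z_2$. Indeed, it moves on a straight line and misses the first term of $B_\rho$. Its last iterate with $s\le a+7$ satisfies $|y|\le\delta+3\tan\delta\le\delta_0$.

Both statements also hold for HiSD itself, with $y=\theta=0$ in (C1).

Fix $\mu$ and take

$$
E=y+P+\varepsilon A^\mu+B_\rho.
$$

This energy is admissible with a constant depending only on $\beta,\gamma,\rho$. As in the proof of Theorem 4.1, the scheme $1-\mu$ and the exact solution on the axis satisfy (C1). The scheme $\mu$ satisfies (C2) provided that $c_*\Phi_{c_*}(\tau)\ge\rho$. The times needed to reach the two saddle regions are bounded independently of $\tau$, so (4.2) follows.

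If (1.5) fails, we take $\rho=\min\{1,c_*\Phi_{c_*}(0+)\}>0$, which works for all small $\tau$. Conversely, suppose that (4.2) holds for all small $\tau$. Then at a fixed large time the schemes are at least $\frac12\|x_*^0-x_*^1\|$ apart. Theorem 2.3 rules this out under (1.5). This proves (a).

For (b), take $\rho=c_*^3/16$, which is independent of $M$. By (2.1), the required inequality holds for $\tau\ge e^{-c_*\sqrt M/2}$. Normalization changes $\tau$ by a fixed factor, which is absorbed by decreasing the exponent and increasing $M_0$. The exact solution has the same limit as the scheme $1-\mu$, and $\mu$ was arbitrary. ∎

### 4.3. Arbitrary algorithms

The exponential cost in Theorem 4.3(b) cannot be avoided by using another method. An *evaluation* returns $E$, $F$ and $J$ at one point, which may be chosen adaptively. The proof uses the hidden-perturbation argument that is standard in information-based complexity [13].

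**Theorem 4.4.** *There are $M_0,c,Q>0$ and two distinct points with the following property. For every $M\ge M_0$ there is a finite family of problems satisfying Assumption B($\omega_M$), with common initial data, such that:*

1. *Both points are nondegenerate index-$k$ saddle points of every problem in the family, and each HiSD solution converges to one of them with error at most $Qe^{-ct}$.*
2. *Any randomized algorithm that names this limit with probability at least $2/3$ on every problem in the family needs at least $e^{c\sqrt M}$ evaluations in the worst case.*

**Remark.** By Theorem 2.3, either scheme (1.2) identifies the limit with $e^{Q\sqrt M}$ evaluations. The exponent $\sqrt M$ is therefore optimal.

*Proof.* Let $\rho=c_*^3/16$ and $E_0=y+\varepsilon A^1+B_\rho$. Its HiSD solution follows the axis to $z_1$. Set $N=\lceil e^{c_*\sqrt M/8}\rceil$ and $h=1/(6N)$, and define

$$
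E_j=E_0-\frac h2\,\psi\Big(\frac sh-j+1\Big)\,\zeta\Big(\frac yh\Big)\,y^2,\qquad 1\le j\le6N.
$$

The perturbations are supported in the disjoint strips $(j-1)h<s<jh$. Their derivatives of order $i\le3$ are $O(h^{3-i})$. Thus all these energies are admissible with a common constant independent of $M$.

The solution for $E_j$ crosses its strip in time $O(h)$. During the crossing, (3.1) gives $s'=\beta+O(h^2)$, $\theta=O(h^2)$ and $y=O(h^3)$. It follows that $\zeta(y/h)=1$ and

$$
q=h\,\psi(s/h-j+1)+O(h^5).
$$

The solution therefore leaves the strip with

$$
\theta=\frac\gamma\beta\,h^2\int_0^1\psi\,ds+O(h^4),\qquad y=O(h^3).
$$

For large $M$, it arrives at $s=a$ with $ch^2\le y\le2a\theta\le K\theta\le\varepsilon$.

Start either scheme from this state, apply Lemma 3.2 and let $\tau\to0$. The scheme converges to the exact solution because the Hessian is Lipschitz. Hence the exact solution reaches $s=a+4$ in bounded time, with

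$$
c_*\Phi_{c_*}(ch^2)\le y\le\delta,\qquad 0\le\theta\le\delta.
$$

For large $M$ we have $ch^2\ge e^{-c_*\sqrt M/2}$, so $y\ge\rho$ by (2.1). By (C2), the solution converges exponentially to $z_2$. This proves statement 1.

Suppose that an algorithm uses at most $N$ evaluations. When it runs on $E_0$, some strip $j$ is queried with probability at most $1/6$. With the same random seed, its answers on $E_0$ and $E_j$ then differ with probability at most $1/6$. If both answers were correct with probability at least $2/3$, they would differ with probability at least $1/3$. This is a contradiction. Lifting and normalization do not affect the argument. ∎

## 5. Extension to long time intervals

We return to Assumption A and determine how the constant in (1.3) depends on time. In this section constants may also depend on $L$, on the initial data and on the parameter $\ell$ below.

**Theorem 5.1.**

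**(a)** *Under Assumption A, for $\mu\in\{0,1\}$, $\tau$ small enough and all $n\ge0$,*

$$
\|x_n^\mu-x(t_n)\|+\|V_n^\mu-V(t_n)\|\le\tau\exp\big(Qe^{\beta Lt_n/2}\big).
$$

**(b)** *For every $0<\ell<L$ there are a smooth energy satisfying Assumption A and initial data with the following property. For all sufficiently large $T$, with $n=\lfloor T/\tau\rfloor$,*

$$
\liminf_{\tau\to0}\frac{\|x_n^0-x_n^1\|}{\tau}\ge\exp\big(ce^{\beta\ell T/2}\big).
$$

*The same lower bound holds for $\|x_n^\mu-x(t_n)\|$ for both values of $\mu$.*

*Proof.* By multiplication we may assume that $L=1$.

**Step 1: The upper bound.** Assumption A gives $\|J\|\le1$. The derivation of (2.2) applies with $\omega(r)$ replaced by $r$ and with $f_n=\max\{1,\|F(x_0)\|\}e^{\beta t_n}$. Put $\lambda_n=\sqrt{f_n}$ and $e_n=e_n^x+\lambda_ne_n^V$. Since $1\le\lambda_n\le\lambda_{n+1}\le(1+Q\tau)\lambda_n$, we obtain

$$
e_{n+1}\le(1+Q\tau\lambda_n)e_n+Q\tau^2\lambda_n^3.
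$$

The sequence $\lambda_n$ is geometric, so $\tau\sum_{j<n}\lambda_j\le Q\lambda_n$ and $\tau\sum_{j<n}\lambda_j^3\le Q\lambda_n^3$. Hence $e_n\le Q\tau\lambda_n^3e^{Q\lambda_n}$, which proves (a).

**Step 2: The energy.** Let $R$ be large and let $\epsilon>0$ be small. Choose a smooth function $\Gamma$ such that

$$
\Gamma(s)=s\ \text{ for }s\le aR+2,\qquad 0\le\Gamma''\le\ell,\qquad|\Gamma'''|\le\epsilon,
$$

and $\Gamma''(s)=\ell$ for large $s$. Let $\chi_1$ be a translate of a fixed smooth nondecreasing function, equal to $0$ for $s\le aR+1$ and to $1$ for $s\ge aR+2$. Define

$$
E=\frac{\Gamma(s+y)-\Gamma(s-y)}2+R\,P\Big(\frac sR,\frac yR\Big)-\frac\epsilon6\,\chi_1(s)\zeta(y)y^3.
$$

The Hessian of the first term has eigenvalues $\Gamma''(s+y)$ and $-\Gamma''(s-y)$. Thus $\|J\|\le\ell+Q(\epsilon+R^{-1})$, and the Lipschitz constant of $J$ is at most $Q(\epsilon+R^{-2})$, with $Q$ independent of $\epsilon$ and $R$. We fix $\epsilon$ and $R$ so that these two bounds sum to at most $1$. Since $\|F(0)\|=1$, Assumption A holds. It still holds after lifting if the added quadratic terms are multiplied by $\ell$.

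We start from $(s,y,\theta)=(0,0,0)$. Where $s\le aR+1$ and $|y|\le1$, the energy is a dilation of the one in Lemma 3.1. At $m=\lfloor aR/(\beta\tau)\rfloor$ we therefore have

$$
1\le\varsigma_\mu y_m^\mu/\tau\le Q,\qquad (KR)^{-1}\le\varsigma_\mu\theta_m^\mu/\tau\le Q. \tag{5.1}
$$

For $t\ge t_*:=aR/\beta$, the exact solution has $y=\theta=0$ and $s'=\beta\Gamma'(s)$. Along it, $\Gamma'\ge1$ and $\frac d{dt}\Gamma'=\beta\Gamma''\Gamma'$. Hence $\Gamma'(s(t))\ge ce^{\beta\ell t}$.

**Step 3: Growth of the leading errors.** For $s\ge R$, locally uniformly in $s$, (3.1) gives

$$
w=\beta(\Gamma''y+\Gamma'\theta)+O(y^2+\theta^2),\qquad q=\epsilon\chi_1y+2\Gamma''\theta+O(y^2+\theta^2).
$$

Fix $T$. By first-order convergence, $s_n-s(t_n)$, $y_n$ and $\theta_n$ are $O(\tau)$ for $t_m\le t_n\le T$. Dividing (3.2) by $\tau$, we see that $\varsigma_\mu(y_n^\mu,\theta_n^\mu)/\tau$ obeys Euler's method, up to $O(\tau^2)$ per step, for

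$$
Y'=\beta(\Gamma''Y+\Gamma'\Theta),\qquad \Theta'=\gamma(\epsilon\chi_1Y+2\Gamma''\Theta).
$$

The coefficients are evaluated at $s(t)$. Thus $\varsigma_\mu y_n^\mu/\tau=Y(t_n)+O(\tau)$, where $(Y,\Theta)$ starts at $t_*$ from the values in (5.1). The remainder may depend on $T$.

All coefficients are nonnegative, so $Y$ and $\Theta$ are positive and nondecreasing. Moreover,

$$
(Y\Theta)'\ge\beta\Gamma'\Theta^2+\gamma\epsilon\chi_1Y^2\ge2\sqrt{\beta\gamma\epsilon\chi_1\Gamma'}\;Y\Theta.
$$

It follows that $Y\Theta\ge\exp(ce^{\beta\ell t/2})$ for large $t$, uniformly over the initial values (5.1). Finally,

$$
Y(T)\ge Y(T-1)+\beta\Theta(T-1)\ge2\sqrt{\beta\,(Y\Theta)(T-1)}.
$$

The exact solution has $y=0$, while $y_n^0<0<y_n^1$ for small $\tau$. Letting $\tau\to0$ and decreasing $c$ proves (b). ∎

## 6. Concluding remarks

Gram–Schmidt restores the dropped multipliers to second order in each step whenever the Hessian is bounded. We have determined when this is enough to keep the two schemes together. Over the classes B($\omega$), they agree in the limit exactly under (1.5), and they agree to first order exactly for Lipschitz Hessians. In the Lipschitz case the worst-case constant is exponential in $\sqrt M$, and under Assumption A it is doubly exponential in time. These results do not favor either scheme, since either one can be the scheme that misses the target.

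Three questions remain. The constants $c$ and $Q$ in (4.1) do not match, so the exact order of convergence for $\omega(r)\asymp r\log^2(1/r)$ is unknown. Our initial data are specially chosen, and we do not know whether Theorem 4.3(a) can hold for a set of initial data of positive measure. Finally, we have not treated the sphere-constrained scheme of [17], where the retraction and the vector transport contribute further terms to the leading errors (3.5).
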